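# Historical/temporal necessities in well-founded branching time, and the independence of their decidability from ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Historical necessity quantifies over the timelines through the present moment, and temporal necessity over all timelines at the present instant. We study their strong and weak versions, with Until and Since, on well-founded trees whose timelines have a common ordinal length and are all accepted. First, we show that validity is decidable if V = L. Second, we show that over any model of GCH, any of its sets of natural numbers can be coded into the valid formulas by a forcing that adds no reals. The coding uses only Prior's tenses and the two strong necessities, and it also works for Dedekind complete time. Thus ZFC, if consistent, settles neither whether the logic of well-founded trees is decidable nor whether it is recursively axiomatizable. Third, we locate the threshold. For heights below $\omega_2$, validity is decidable in ZFC, while an explicit formula is valid under CH and consistently refutable at height $\omega_2+1$.

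**Keywords:** historical/temporal necessities, accepted timelines, decidability, transfinite games, forcing

## 1 Introduction

### The question

Ju and Zhou [JZ22] distinguish two ways of saying that something must be the case. It may hold on every accepted timeline through the present moment. Or it may hold now on every accepted timeline, including those that have already branched off. They call these strong *historical* and strong *temporal* necessity, and they obtain weak versions by passing to expected timelines. Their axiomatization covers trees of height $\omega$, with operators for the next and the last moment.

An agent with no undefeatable ontic rules accepts every timeline. Her historical necessity is then that of Ockhamist tense logic, which is decidable on arbitrary trees [GS85]. We ask whether decidability, or at least axiomatizability, survives when she also has temporal necessity, unbounded tenses, and a time that may continue past limit instants.

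### Our work

We treat well-founded time, where instants are still the levels of the tree, as in [JZ22]. The answer is independent of ZFC, assuming only that ZFC is consistent. The logic is decidable in the constructible universe, and it is not even arithmetical in a suitable forcing extension. The dependence on set theory requires heights of at least $\omega_2$.

### Our approach

When every timeline is accepted, historical possibility describes strategies in games of transfinite length. Temporal necessity makes all these games share one labelling of the instants.

For decidability, we show that under V = L the winner of such a game on a suitably homogeneous labelling depends only on a finite pattern of stationary sets. For coding, we write a formula saying that a set of instants can be avoided by a club chosen in advance, but not by a player who is repeatedly made to wait. An instance of GCH refutes this, and a forcing makes it true.

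### The structure of this paper

Section 2 defines the logical theory, Section 3 states the results, and Section 4 discusses earlier work. Section 5 lists open questions. Decidability is proved in Appendix A and the coding theorem in Appendix B.

## 2 A logical theory of historical/temporal necessities with limit instants

### 2.1 Language

**Definition 1 (The languages $\Phi$ and $\Phi_0$).** The language $\Phi$ is given by
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathsf U\,\phi\mid\phi\,\mathsf S\,\phi\mid\Box_h\phi\mid\Box_t\phi\mid\mathsf O_h\phi\mid\mathsf O_t\phi .$$
Here $\Box_h,\Box_t$ are the strong necessities, with duals $\Diamond_h,\Diamond_t$, and $\mathsf O_h,\mathsf O_t$ are the weak ones. Prior's tenses are $\mathsf F\phi=\top\mathsf U\phi$ and $\mathsf P\phi=\top\mathsf S\phi$, with duals $\mathsf G,\mathsf H$. The fragment $\Phi_0$ has only the Boolean connectives and $\mathsf F,\mathsf P,\Box_h,\Box_t$.

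### 2.2 Models

A *tree* is a partial order with a least element in which the predecessors of each element form a chain. Its elements are *moments* and its maximal chains are *timelines*.

**Definition 2 (Models).** A *model* consists of:

- a tree $W$ and a linear order $I$ of *instants*;
- a map $W\to I$ that is an isomorphism on every timeline;
- a set $E$ of *expected* timelines;
- a valuation assigning a set of moments to each atom.

It is an *ordinal model of height* $I$ if $I$ is an ordinal. It is *Dedekind complete* if every nonempty subset of $I$ that is bounded above has a supremum. Ordinal models are Dedekind complete.

### 2.3 Semantics

**Definition 3 (Truth).** Let $\pi$ be a timeline and $\pi[t]$ its moment at instant $t$. Atoms are evaluated at $\pi[t]$, and Boolean connectives as usual. Moreover:

- $\pi,t\models\phi\,\mathsf U\,\psi$ iff for some $t'>t$, $\psi$ holds on $\pi$ at $t'$ and $\phi$ holds on $\pi$ strictly between $t$ and $t'$. The clause for $\mathsf S$ is symmetric.
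- $\pi,t\models\Box_h\phi$ iff $\pi',t\models\phi$ for every timeline $\pi'$ through $\pi[t]$.
- $\pi,t\models\Box_t\phi$ iff $\pi',t\models\phi$ for every timeline $\pi'$.
- The clauses for $\mathsf O_h,\mathsf O_t$ are those for $\Box_h,\Box_t$, restricted to $\pi'\in E$.

We write $\Lambda$ for the set of formulas true everywhere in every ordinal model. A *model of* $\phi$ is one in which $\phi$ is true somewhere.

**Remarks.** At height $\omega$ these are the models of [JZ22] without undefeatable rules. Their next and last moment operators are $\bot\mathsf U\phi$ and $\neg(\bot\mathsf S\neg\phi)$. We often use the fact that every chain of moments lies on a timeline.

## 3 Decidability and axiomatizability

Let $(*)$ say that GCH holds and that Jensen's square principle holds at every infinite cardinal. It follows from V = L [Jen72].

**Theorem 1 (Decidability).**

1. If $(*)$ holds, then $\Lambda$ is decidable.
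2. In ZFC alone, validity in the ordinal models of height less than $\omega_2$ is decidable.

**Theorem 2 (Coding).** There is a computable sequence $\phi_1,\phi_2,\dots$ in $\Phi_0$ with the following properties.

1. If $2^{\aleph_{k-1}}=\aleph_k$, then $\phi_k$ has no Dedekind complete model.
2. Assume GCH. For each $k\ge1$, some cofinality preserving forcing extension contains an ordinal model of $\phi_k$ of height $\omega_{k+1}+1$.
3. Assume GCH and let $X\subseteq\omega$. In some forcing extension with no new reals, $\phi_{3n+2}$ has an ordinal model for every $n\in X$, and has no Dedekind complete model for any $n\notin X$.

**Corollary 3 (Independence).** If ZFC is consistent, each of the following is independent of ZFC:

1. $\Lambda$ is decidable;
2. $\Lambda$ is recursively enumerable;
3. $\neg\phi_1\in\Lambda$.

The same holds with $\Lambda\cap\Phi_0$ in place of $\Lambda$.

*Proof.* All three hold in L, by Theorems 1(1) and 2(1). The third fails in the extension of L given by Theorem 2(2). For the first two, apply Theorem 2(3) over L to a set $X$ that is not arithmetical. It remains non-arithmetical in the extension, where $n\notin X$ iff $\neg\phi_{3n+2}\in\Lambda$. ∎

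**Remarks.** It matters that every timeline is accepted. Suppose the accepted timelines may form an arbitrary set. Then a satisfiable formula has a countable well-founded model, by the Löwenheim–Skolem theorem. Satisfiability is therefore $\Sigma^1_2$, and forcing cannot change it, by Shoenfield's theorem.

## 4 Comparison to some related work

Instants in branching time are studied in [Tho84, DZ94, BPX01]. Von Kutschera [Kut97] axiomatizes Prior's tenses with both strong necessities on $T\times W$ frames, where a maximal chain need not count as a timeline. Gurevich and Shelah [GS85] count all maximal chains, but they have no instants. Without branching, Until and Since are decidable over the ordinals in ZFC [DR10].

Dependence on set theory is known for the monadic second-order theory of $\omega_2$. Arbitrary sets of numbers are coded into that theory in [GMS83], from a weakly compact cardinal, and in [LiS92], without large cardinals. Larson and Shelah [LaS08] give a game of length $\omega_1$ with a monadic winning condition whose determinacy is independent of ZFC. These results use set quantifiers. Our language is propositional and our games have first-order winning conditions.

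The closest modal precedent is due to Blass [Bla90]. The logic GL is complete for the club filters under square principles, and is consistently incomplete for them, relative to a Mahlo cardinal. We use his completeness theorem.

Appendix A follows Shelah's composition method [She75]. It uses the game types that Rabinovich [Rab09] introduced for countable ordinals, and the latest appearance records of [GH82], adapted to ordinals by Cristau and Horn [CH08]. The choice of least signatures comes from parity games [EJ91]. The new step is Lemmas 9 and 10, which handle games of uncountable length with stationary sets as parameters.

In Appendix B, Lemma 14 adapts the argument of Abraham and Shelah [AS83] that shooting a club through a fat set is distributive. Friedman and Krueger [FK07] obtain an obstruction to adding clubs to fat sets from a Mahlo cardinal. The principle we need requires no large cardinal. Our forcing for it uses the mixed supports and the branch-splitting idea of Mitchell [Mit72].

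## 5 Concluding remarks

With all timelines accepted, no recursive axiom system can be proved in ZFC to be sound and complete for well-founded time, unless ZFC is inconsistent. By Theorem 2(3), the same is true for Dedekind complete time.

We have not settled three questions. Is the logic of Dedekind complete models decidable in L? Is the logic decidable when the instants are the nonnegative reals? What happens over arbitrary linear orders? For the last question, note that Lemma 13 needs suprema.

## Appendix A. Decidability

The proof has four steps. We translate satisfiability into games on words, assign each word one of finitely many values, compute the values of long homogeneous concatenations, and compute the set of all values. A *word* is a nonempty sequence of letters of any ordinal length.

### A.1 From formulas to games

**Lemma 4.** For both parts of Theorem 1, it suffices to decide satisfiability for formulas without $\mathsf O_h,\mathsf O_t$.

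*Proof.* Take a fresh atom $p$. Obtain $\phi^*$ from $\phi$ by recursively replacing $\psi\mathsf U\chi$ with $\psi\mathsf U(\chi\wedge\mathsf F\top)$, and each weak necessity $\mathsf O\psi$ with the corresponding strong necessity $\Box(\mathsf F(p\wedge\mathsf G\bot)\to\psi)$.

Given a model of $\phi$, add one moment on top of each timeline, and make $p$ true there iff that timeline is expected. This gives a model of $\phi^*\wedge\mathsf{FG}\bot$. Conversely, delete the last level from a model of $\phi^*\wedge\mathsf{FG}\bot$. Let the expected timelines be the truncations of those ending in $p$. By induction on formulas, this gives a model of $\phi$. Heights change by one. ∎

Fix $\phi$ without weak necessities. Let $\Theta_h$ consist of the $\psi$ such that $\Box_h\psi$ occurs in $\phi$. Let $\Theta_t$ consist of $\neg\phi$ and the $\psi$ such that $\Box_t\psi$ occurs in $\phi$. We use four alphabets:

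- $A$, whose letters are sets of atoms of $\phi$ and formulas $\Box_h\psi$ with $\psi\in\Theta_h$;
- $B=\Theta_h\cup\{\mathrm{pass}\}$;
- $\Sigma=\mathcal P(\Theta_t)$;
- $\Gamma=\Sigma\cup(\Sigma\times\Theta_t)$.

A *marking* of $w\in\Sigma^\theta$ is a word obtained by replacing one letter $w(\alpha)$ with a pair $(w(\alpha),\psi)$.

**Definition 4 (The game on a word).** On a word of length $\theta$, in each round $\alpha<\theta$, Builder chooses $a_\alpha\in A$ and then Challenger chooses $b_\alpha\in B$.

A play on a marking of $w$ gives each subformula a truth value at each $\alpha$. Atoms and formulas $\Box_h\psi$ are read from $a_\alpha$, and $\Box_t\psi$ is true iff $\psi\in w(\alpha)$. Connectives and tenses are evaluated along the play. For $a\in A$, Builder *$a$-wins* the play if:

- (W1) $a_0=a$, and $\neg\phi\notin w(\alpha)$ for some $\alpha$;
- (W2) $\psi$ is true at $\alpha$ whenever $\Box_h\psi\in a_\alpha$ or $\psi\in w(\alpha)$;
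- (W3) $\psi$ is false at $\alpha$ whenever $b_\alpha=\psi$, $\Box_h\psi\notin a_\alpha$, and Challenger passes in all later rounds;
- (W4) $\psi$ is false at $\alpha$ whenever $\alpha$ is marked by $\psi\notin w(\alpha)$ and Challenger always passes.

This is a first-order property of the resulting word over $\Gamma\times A\times B$.

**Lemma 5.** The formula $\phi$ has a model of height $\theta$ iff there are $a\in A$ and $w\in\Sigma^\theta$ such that Builder has an $a$-winning strategy on every marking of $w$.

*Proof.* Given a model, read $a$ from the root and $w$ from the true $\Box_t$-formulas. Builder maintains a current timeline and reports what is true at its current moment. He starts with a timeline refuting the marked formula at the marked instant, if there is one. When Challenger names $\psi$ and $\Box_h\psi$ is false, he switches to a timeline through the current moment that refutes $\psi$. At a limit of switches, he takes any timeline containing the moments visited so far.

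The visited moments form a timeline, and truth in the play is truth on that timeline. Conditions (W1)–(W4) follow.

Conversely, for each marking take a copy of the tree $B^{<\theta}$, and label each node with Builder's response to it. Identify the roots. Every timeline has length $\theta$ and comes from a winning play. By induction on subformulas, truth on the timeline agrees with truth in the play: (W2) verifies the boxes declared true, and (W3) and (W4) refute the others. By (W1) and (W4), $\phi$ is true somewhere. ∎

### A.2 Types and values of words

**Lemma 6.** From a first-order sentence about words, one can compute a deterministic automaton with a finite linearly ordered set $Q$ of states and a map $\ell:Q\to Q$, with the following property. Run it on any word of length $\theta$, putting
$$q_\alpha=\ell\Big(\limsup_{\beta<\alpha}q_\beta\Big)\qquad\text{for limit }\alpha\le\theta .$$
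Then $q_\theta$ is accepting iff the word satisfies the sentence.

*Proof.* By Büchi's theorem [BS73], one can compute a deterministic automaton that is correct on words of countable length, and whose state at a limit is a function of the set of states occurring cofinally before it. This automaton is correct on all words. Indeed, being a run is first-order, so a countable elementary substructure of a word with its run is a countable word with its run. It has the same last state and satisfies the same sentences.

Call these states *old*. A new state is a pair $(\pi,h)$, where $\pi$ lists all old states and $h$ is a position in the list. Order the new states so that a larger $h$ gives a larger state. To *enter* an old state from $\pi$, move it to the front and let $h$ be its previous position. At successors, enter the old successor of the front entry. Let $\ell(\pi,h)$ enter, from $\pi$, the old limit state for $\{\pi_1,\dots,\pi_h\}$.

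For $\beta\le\gamma$, the front entries seen during $[\beta,\gamma]$ form an initial segment of the list at $\gamma$. This follows by induction on $\gamma$, since at a limit the list is obtained from one that occurs arbitrarily late before it.

Now let $\alpha$ be a limit, with limsup $(\pi,h)$, and let $Y$ be the set of cofinal front entries. Eventually $Y$ is an initial segment of every list, so $h\le|Y|$. If $h<|Y|$, the entry in position $|Y|$ would eventually never move, although it belongs to $Y$. Hence $Y=\{\pi_1,\dots,\pi_h\}$, and the front entries form the old run. ∎

Fix such an automaton for the $a$-winning condition.

**Definition 5 (Types and values).** Start the automaton at $q_0=q$ on a play of length $\theta$. The *outcome* is $(\max_{\alpha<\theta}q_\alpha,\,q_\theta)$. The *type* $\tau(v)$ of a word $v$ over $\Gamma$ is the set of pairs $(q,R)$, with $R\subseteq Q\times Q$, such that Builder can force an outcome in $R$ from $q$. The *value* of a word $w$ over $\Sigma$ is
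$$\rho(w)=\big(\tau(w),\ \{\tau(v):v\text{ is a marking of }w\}\big).$$

The value determines whether Builder wins on every marking. By Lemma 5, it suffices to compute the set of values of all words.

**Definition 6 (The block game).** Let $\langle v_\xi:\xi<\eta\rangle$ be a sequence of words. The *states* of the block game are pairs $z=(n,q)\in Q\times Q$, where $n$ records the maximum so far. Its *priorities* are pairs in $Q\times Q$, ordered lexicographically. Write $\vee$ for maximum. The *options* for a type $\tau$ at $z=(n,q)$ are the sets
$$\big\{\big((n\vee m,m),\,(n\vee m,q')\big):(m,q')\in R\big\},\qquad (q,R)\in\tau .$$
In round $\xi$, Builder chooses an option for $\tau(v_\xi)$ at the current state. Challenger chooses a pair $(i,z')$ in it. Then $i$ is the priority of the round and $z'$ is the next state. At a limit where the priorities have limsup $i=(n,m)$, the state is $\ell(i):=(n,\ell(m))$.

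**Lemma 7.** Let $v$ be the concatenation of the $v_\xi$. In the block game from $z$, Builder can force the pair (largest priority, final state) into a set $Y$ iff $Y$ includes an option for $\tau(v)$ at $z$. Moreover, $(q,R)\in\tau(v)$ iff he can force the final state into $R$ from $(q,q)$.

*Proof.* A strategy in the block game gives one on $v$: in each block, use a strategy witnessing the chosen option.

Conversely, given a strategy on $v$, Builder maintains a partial play consistent with it. He offers the outcomes of its consistent extensions through the next block, and then keeps an extension realizing Challenger's choice. At limits he takes unions.

In both simulations, start from $z=(n,q)$ and suppose that the play on $v$ has outcome $(m,q')$. Then the block play has largest priority $(n\vee m,m)$ and final state $(n\vee m,q')$. If $n=q$, then $n\vee m=m$. ∎

Thus the type of a concatenation of two words is a computable product of their types. The same holds for values, since a mark lies in one of the two factors.

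### A.3 Values of homogeneous sequences

**Definition 7 (Patterns).** Let $c$ be a finite colouring of an ordinal $\eta$. For $\delta\le\eta$, let $P(\delta)$ be the set of colours that occur on a stationary subset of $\delta$. The *kind* of $\delta<\eta$ is $(c(\delta),P(\delta))$. The *pattern* $K(\delta)$ is the set of kinds that occur on a stationary subset of $\delta$. Both $P(\delta)$ and $K(\delta)$ are empty unless $\operatorname{cf}\delta>\omega$.

**Definition 8 (Homogeneous sequences).** Let $\langle w_\xi:\xi<\eta\rangle$ be words over $\Sigma$, where $\eta$ is a limit, and colour $\xi$ by $c(\xi)=\rho(w_\xi)$. Write $w_{[\xi,\zeta)}$ for the concatenation over $[\xi,\zeta)$. The sequence is *homogeneous with base* $e$ if:

- $c(\xi)=e$ whenever $\xi$ is zero or a successor;
- $\rho(w_{[\xi,\zeta)})=c(\xi)$ whenever $\xi<\zeta<\eta$ and $\zeta$ is a successor.

It is *normal* if, in addition, $\eta$ is a regular uncountable cardinal and the kind of every limit $\delta<\eta$ belongs to $K(\eta)$.

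We need the following standard form of approachability.

**Lemma 8.** Let $\kappa$ be regular and uncountable, and assume $(*)$ or $\kappa=\omega_1$. Let $S\subseteq\kappa$ be stationary, $\chi$ large and regular, and $y\in H_\chi$. There is $N\prec H_\chi$ with $y\in N$ and $\delta=N\cap\kappa\in S$ such that, if $\operatorname{cf}\delta>\omega$, every club of $\delta$ has a cofinal subset whose proper initial segments all belong to $N$.

*Proof.* A continuous chain of elementary submodels gives $N$ with $N\cap\kappa\in S$. For $\kappa=\omega_1$ nothing more is needed. For inaccessible $\kappa$, arrange that $V_\delta\subseteq N$.

Otherwise $\kappa=\lambda^+$. Arrange that $\lambda+1\subseteq N$ and that $N$ contains a square sequence $\langle C_\gamma\rangle$. Thus $C_\gamma$ is a club of $\gamma$ of order type at most $\lambda$, and $C_\delta\cap\gamma=C_\gamma$ at limit points $\gamma$ of $C_\delta$.

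Suppose $\nu=\operatorname{cf}\delta>\omega$. Choose in $N$ a club of the order type of $C_\delta$ that itself has order type $\nu$, and let $C'$ be its image in $C_\delta$. For each limit point $\gamma<\delta$ of $C_\delta$, the set $C'\cap\gamma$ belongs to $N$ and has size less than $\nu$. By GCH it has at most $\lambda$ subsets, so they all belong to $N$. Hence the intersection of any club with $C'$ is as required. ∎

Fix a normal sequence of length $\kappa$ with base $e$. Put $K=K(\kappa)$ and $C=P(\kappa)$. Then $C$ is the set of first coordinates of members of $K$. Fix an initial state $z_0$ and a set $R$ of final states that are winning for Builder.

Number the priorities $1,\dots,d$ in increasing order. A *position* is a pair of a colour in $C\cup\{e\}$ and a state. It determines Builder's options.

**Definition 9 (Certificates).** A *certificate* consists of a set $J$ of positions containing $(e,z_0)$ and, for each $x\in J$, an option $R_x$ at $x$ and a vector $s(x)=(s_d(x),\dots,s_1(x))$. The entries are ordinals or $\infty$, which is above all ordinals. Put $s_{\ge i}=(s_d,\dots,s_i)$, and compare vectors lexicographically.

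Call $x\in J$ *$(i,P)$-stable* if $s_i(x)=\infty$ and, for every $b\in P$, the position $y=(b,\ell(i))$ is in $J$ with $s_{\ge i}(y)=s_{\ge i}(x)$. We require:

- (C1) If $x\in J$ and $(i,z)\in R_x$, then $y=(e,z)\in J$ and $s_{\ge i}(y)\le s_{\ge i}(x)$. The inequality is strict unless $s_i(x)=\infty$.
- (C2) If $(b,P)\in K$ and $x$ is $(i,P)$-stable, then $y=(b,\ell(i))\in J$ and $s_{\ge i}(y)\le s_{\ge i}(x)$.
- (C3) If some $x$ is $(i,C)$-stable, then $\ell(i)\in R$.

In each coordinate, only the order of the entries and the places of $\infty$ matter. So the entries may be taken in $\{0,\dots,|J|,\infty\}$, and the existence of a certificate is decidable from $e,K,z_0,R$.

**Lemma 9.** If there is a certificate, Builder wins the block game.

*Proof.* Builder chooses $R_x$ at $x$. Let $x_\xi$ be the positions of a resulting play. We show by induction on $\zeta<\kappa$ that $x_\zeta\in J$ and
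$$s_{\ge i}(x_\zeta)\le s_{\ge i}(x_\xi)\quad\text{whenever }\xi<\zeta\text{ and all priorities in }[\xi,\zeta)\text{ are at most }i .$$
Successor steps follow from (C1).

Let $\zeta\le\kappa$ be a limit, and let $j$ be the limsup of the priorities before it. On a final segment of $\zeta$, the vector $s_{\ge j}(x_\xi)$ is non-increasing, so it is eventually constant. Since $j$ occurs cofinally, (C1) shows that its last entry is $\infty$.

If $\operatorname{cf}\zeta>\omega$, the state is $\ell(j)$ on a club of $\zeta$. So each $(b,\ell(j))$ with $b\in P(\zeta)$ occurs cofinally. For any cofinality, then, all sufficiently late $x_\xi$ are $(j,P(\zeta))$-stable.

If $\zeta<\kappa$, its kind is in $K$. Now (C2) completes the induction step, since every relevant $i$ is at least $j$. If $\zeta=\kappa$, then (C3) says that Builder wins. ∎

**Lemma 10.** Assume $(*)$ or $\kappa=\omega_1$. If Builder wins the block game, there is a certificate.

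*Proof.* Fix a winning strategy. A *node* is a partial play of length less than $\kappa$ consistent with it. For nodes $u\subseteq u'$, let $m(u,u')$ be the largest priority between them, or $0$ if $u=u'$.

Define ranks $r_i(u)$ as follows. Always $r_i(u)\ge0$, and at limit ordinals we take intersections. Let $r_i(u)\ge\gamma+1$ iff $u$ has extensions $u'$ of arbitrarily large length below $\kappa$ with $m(u,u')=i$ and $r_i(u')\ge\gamma$. The rank is $\infty$ if it is at least every ordinal. Since the nodes form a set, this process stabilizes. We have:

- (a) If $m(u,u')\le i$, then $r_i(u')\le r_i(u)$, because witnesses above $u'$ are also witnesses above $u$.
- (b) If $r_i(u)\ne\infty$, all sufficiently long $u'\supseteq u$ with $m(u,u')=i$ have $r_i(u')<r_i(u)$.
- (c) If $r_i(u)=\infty$, there are arbitrarily long $u'\supseteq u$ with $m(u,u')=i$ and $r_i(u')=\infty$.

Let $J$ be the set of positions of nodes. For $x\in J$, choose a node $u_x$ at $x$ whose vector $(r_d,\dots,r_1)$ is least, and let $s(x)$ be this vector.

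*Condition (C1).* Choose a successor $\zeta<\kappa$ above the length of $u_x$ and above the finitely many bounds in (b). Consider the pairs $(m(u_x,u'),\text{state of }u')$ for nodes $u'\supseteq u_x$ of length $\zeta$. By Lemma 7 and homogeneity, they include an option at $x$. Call it $R_x$. These nodes $u'$ have colour $e$, so (a), (b) and minimality give (C1).

For the other two conditions, let $x$ be $(i,P)$-stable. By (a),
$$r_{\ge i}(u)\le s_{\ge i}(x)\quad\text{whenever }u\supseteq u_x\text{ and }m(u_x,u)\le i. \tag{1}$$
Call such a node $u$ *live* if $r_i(u)=\infty$. The node $u_x$ is live. If a node as in (1) has position $(b',\ell(i))$ with $b'\in P$, then stability and minimality force equality in (1). So that node is live too.

Using (c), choose for each live $u$ and $\gamma<\kappa$ a live extension $f(u,\gamma)$ of length greater than $\gamma$ with $m(u,f(u,\gamma))=i$.

*Condition (C3).* Here $P=C$. Iterate $f$ for $\kappa$ steps from $u_x$, taking unions at limits. Each limit node has state $\ell(i)$ and a colour in $C$, so it is live. We obtain a full play consistent with the strategy, with final state $\ell(i)$. Hence $\ell(i)\in R$.

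*Condition (C2).* Let $(b,P)\in K$. By Lemma 8, take $N$ containing $f$ and $u_x$ such that $\delta=N\cap\kappa$ has kind $(b,P)$. There is a cofinal $D\subseteq\delta$ whose proper initial segments are in $N$ and whose limit points below $\delta$ have colours in $P$. If $\operatorname{cf}\delta=\omega$, take $D$ of order type $\omega$. Otherwise apply Lemma 8 to a club on which all colours are in $P$.

Put $u_0=u_x$ and $u_{j+1}=f(u_j,\gamma_j)$, where $\gamma_j$ is the least element of $D$ above the length of $u_j$. Take unions at limits, and continue while the length is below $\delta$.

A limit node of length below $\delta$ has state $\ell(i)$, and its length is a limit point of $D$. So it is live. Also $u_{j+1}$ is definable from $f$, $u_x$ and $D\cap(\gamma_j+1)$. Hence it is in $N$ and has length below $\delta$.

The construction therefore reaches a limit node of length exactly $\delta$. Its position is $(b,\ell(i))$, and (1) gives (C2). ∎

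**Lemma 11.** There is a computable function $\operatorname{val}$ with the following property. Assume $(*)$ or $\eta\le\omega_1$. Then the concatenation $w$ of a homogeneous sequence of length $\eta$ with base $e$ has value $\operatorname{val}(e,K(\eta))$.

*Proof.* We first compute $\tau(w)$. If $\operatorname{cf}\eta=\omega$, regroup at a cofinal $\omega$-sequence of successors, so that all blocks have value $e$. The block game is then a finite-state game of length $\omega$, decided by the limsup priority. Its winner is computable [BL69].

If $\operatorname{cf}\eta>\omega$, take a club $D\subseteq\eta$ of order type $\operatorname{cf}\eta$, consisting of limit ordinals with kinds in $K(\eta)$. Regroup by cutting at $0$, at $\delta+1$ for $\delta\in D$, and at the limit points of $D$. The new sequence is homogeneous with base $e$. Its limit indices correspond to the limit points of $D$ and have the same kinds. So it is normal with the same pattern, and Lemmas 7, 9 and 10 compute $\tau(w)$.

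Every mark lies in some $w_{[0,\zeta)}$ with $\zeta$ a successor, and this prefix has value $e$. The remaining tail has the same base and pattern, hence type $\tau(w)$. So the types of the markings of $w$ are exactly the products $\tau'\cdot\tau(w)$ with $\tau'$ in the second component of $e$. ∎

### A.4 Computing all values

**Lemma 12.** Assume $(*)$. The set of values of words is the least set that contains the values of letters and is closed under products and the following rule.

> Let $e$ and the members of $C$ be in the set, with $ee=e$ and $be=b$ for all $b\in C$. Suppose there are a limit ordinal $\eta$ and a colouring $c:\eta\to C$ with $K(\eta)=K$ such that, if $\operatorname{cf}\eta>\omega$, club many $\delta<\eta$ satisfy
> $$\operatorname{val}(e,K(\delta))\cdot c(\delta)=e. \tag{2}$$
> Then add $\operatorname{val}(e,K)$.

*Proof.* We first show that the rule produces values of words. If $K=\emptyset$, concatenate $\omega$ words of value $e$.

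Otherwise, enumerate a club of limit ordinals satisfying (2), transfer the colouring to the indices, and recolour zero and the successor indices by $e$. This preserves the kinds and patterns at limits. So we may assume that (2) holds at every limit $\delta<\eta$, and that $c$ is $e$ elsewhere.

Choose words $w_\xi$ of value $c(\xi)$. We show by induction on $\zeta$ that $\rho(w_{[\xi,\zeta+1)})=c(\xi)$ for all $\xi\le\zeta$. Let $\xi<\zeta$. If $\zeta$ is a successor, the value is $c(\xi)e=c(\xi)$. If $\zeta$ is a limit, the words indexed by $[\xi+1,\zeta)$ form a homogeneous sequence by induction. By Lemma 11 and (2), the value is
$$c(\xi)\cdot\operatorname{val}(e,K(\zeta))\cdot c(\zeta)=c(\xi)e=c(\xi).$$
So the whole sequence is homogeneous, and its concatenation has value $\operatorname{val}(e,K)$.

Conversely, we show by induction on length that the value of every word is generated. Successor lengths need only letters and products. For a limit length $\theta$, we use Shelah's additive Ramsey theorem [She75, Theorem 1.1]: a finite colouring of the pairs of a limit ordinal, in which the colours of $(x,y)$ and $(y,z)$ determine that of $(x,z)$, is constant on the pairs of some cofinal set. Thus there are a cofinal $H\subseteq\theta$ of order type $\operatorname{cf}\theta$ and a value $e$ shared by all factors between two points of $H$. In particular $ee=e$.

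Let $H'$ consist of the points of $H$ with odd index. Cut the word at the points of $H'$ and at their limit points, and set the initial prefix aside. The blocks at non-limit indices have value $e$. Each block at a limit index ends with a factor of value $e$, so its value $b$ satisfies $be=b$. Hence the sequence of blocks is homogeneous.

Equation (2) holds at every limit index $\delta$, by Lemma 11, since the blocks up to and including $\delta$ together have value $e$. The prefix and the blocks are shorter than $\theta$. So the induction hypothesis, the rule and one product generate the value of the word. ∎

**Proof of Theorem 1.** (1) There are finitely many possible values, so it remains to decide when the rule of Lemma 12 applies. This is immediate for $K=\emptyset$.

For $K\ne\emptyset$, use a modal language with one atom for each colour. Read $\Diamond\chi$ at an ordinal $\delta$ as saying that $\operatorname{cf}\delta>\omega$ and $\chi$ holds on a stationary subset of $\delta$. Each statement $P(\delta)=P$ or $K(\delta)=K'$ is expressed by a modal formula. We can therefore compute a formula saying that the pattern is $K$ and that club many points have exactly one colour and satisfy (2).

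This formula is satisfiable iff the required colouring exists. Indeed, changing a valuation outside a club changes no kind or pattern at the limit points of that club. Blass [Bla90] proved that, if square holds at every $\aleph_n$, the formulas valid under this reading are exactly the theorems of GL. This logic is decidable.

So the set of all values is computable. By Lemma 5, $\phi$ is satisfiable iff, for some $a\in A$, some value shows that Builder $a$-wins on every marking.

(2) Restrict the rule to $\eta\le\omega_1$. The proof of Lemma 12 then works in ZFC and gives exactly the values of words of length less than $\omega_2$. All kinds now have the form $(b,\emptyset)$. Since $\omega_1$ splits into any finite number of stationary sets, the required colouring exists iff $\operatorname{val}(e,\emptyset)\,b=e$ for every $(b,\emptyset)\in K$. This is decidable. ∎

## Appendix B. Coding

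We first express cofinalities in $\Phi_0$. We then define $\phi_k$, refute it from an instance of GCH, and satisfy it using a combinatorial principle. Finally we force that principle.

### B.1 Expressing cofinalities

All models in this appendix are Dedekind complete. A *limit instant* has predecessors but no immediate predecessor. Its cofinality is that of the set of its predecessors. A *limit point* of a set $D$ is a limit instant below which $D$ is cofinal.

We use the atoms $p_1,p_2,\mathit{ok},\mathit{tick},\mathit{wait}$. The three *colours* are the mutually exclusive formulas $m_0=p_1\wedge p_2$, $m_1=p_1\wedge\neg p_2$ and $m_2=\neg p_1$. Define:

$$\begin{aligned}
\mathsf A\chi&=\Box_t(\chi\wedge\mathsf G\chi\wedge\mathsf H\chi), &
\lim\chi&=\neg\chi\wedge\mathsf P\top\wedge\Box_h\mathsf{HF}\chi,\\
L_1&=\textstyle\bigvee_j\lim m_j, &
L_2&=\textstyle\bigvee_{j\ne j'}(\lim m_j\wedge\lim m_{j'}),\\
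\mathit{base}&=\mathsf A\big(\Diamond_h\mathsf G\neg\mathit{tick}\wedge\textstyle\bigwedge_j\Diamond_h\mathsf Gm_j\big), &
\mathsf C\chi&=\Diamond_t\big(L_2\wedge\mathsf H(L_1\to\chi)\big),\\
u_0&=\mathsf C\top, &
u_{k+1}&=u_0\wedge\neg\mathsf C\neg u_k .
\end{aligned}$$

The operator $\mathsf A$ means "everywhere in the model". Assume $\mathit{base}$, and let $\chi$ be a colour or $\mathit{tick}$. Then $\lim\chi$ holds at a moment iff its instant is a limit, $\chi$ is false there, and $\chi$ holds cofinally before it. For the nontrivial direction, evaluate $\mathsf{HF}\chi$ on a timeline satisfying $\mathsf G\neg\chi$.

**Lemma 13.** Assume $\mathit{base}$, and let the truth of $\chi$ depend only on the instant.

1. $\mathsf C\chi$ holds at $t$ iff $t$ is a limit instant and there is a well-ordered set $D$ cofinal below $t$ whose limit points below $t$ all satisfy $\chi$.
2. $u_k$ holds exactly at the limit instants of cofinality at least $\omega_k$.

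*Proof.* (1) On a timeline witnessing $\mathsf C\chi$, two colours occur cofinally below $t$. Choose $D$ by recursion, alternating between them. At a limit point of $D$, both colours are cofinal and at least one is false. So $L_1$ holds there, and hence $\chi$ does.

Conversely, add to $D$ the first instant and its limit points below $t$. This creates no new limit points. Enumerate $D$ increasingly as $\langle d_\xi\rangle$. Using $\mathit{base}$, build a chain of moments at these instants along which the colour is constant on each interval $(d_\xi,d_{\xi+1}]$, cycling through the three colours. At a limit stage, use any timeline containing the chain built so far.

On a timeline containing the whole chain, $L_2$ holds at $t$. The formula $L_1$ fails at the root and on each $(d_\xi,d_{\xi+1}]$. By Dedekind completeness, every other instant below $t$ is a limit point of $D$, and so satisfies $\chi$.

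(2) Use induction on $k$. If $\operatorname{cf}t\le\omega_k$, take $D$ of order type $\operatorname{cf}t$. Its limit points below $t$ have cofinality less than $\omega_k$. If $\operatorname{cf}t>\omega_k$, then for every $D$, the supremum of its first $\omega_k$ elements is a limit point below $t$ of cofinality $\omega_k$. ∎

### B.2 The formulas $\phi_k$

**Definition 10.** For $k\ge1$, let $\phi_k$ be the conjunction of $\mathit{base}$ and:

- (F1) $\mathsf G\bot\wedge u_{k+1}\wedge\neg u_{k+2}\wedge\mathsf P\,\mathit{tick}$;
- (F2) $\mathsf H(u_k\to\mathsf C\,\Box_t\mathit{ok})$;
- (F3) $\mathsf A\big((\mathit{tick}\to\Diamond_h\mathsf G\,\mathit{wait})\wedge(\mathit{wait}\wedge\mathsf F\top\to\Diamond_h\mathsf F\,\mathit{tick})\big)$;
- (F4) $\mathsf A\big((\lim\mathit{tick}\to\neg\Box_t\mathit{ok}\wedge\neg u_k)\wedge(u_k\to\neg\mathit{tick})\big)$.

Call a moment satisfying $\mathit{tick}$ a *tick*. Intuitively, ticks can be postponed at will, and a limit of ticks is again a tick at an instant where $\Box_t\mathit{ok}$ holds. Yet ticks never accumulate at cofinality $\omega_k$.

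**Lemma 14.** If $2^{\aleph_{k-1}}=\aleph_k$, then $\phi_k$ has no Dedekind complete model.

*Proof.* Put $\lambda=\omega_k$, so that $\lambda^{<\lambda}=\lambda$. Suppose $\phi_k$ holds at $t^*$. Then $t^*$ is the last instant, has cofinality $\lambda^+$, and carries no tick. By (F3), every tick has ticks above it at instants arbitrarily close to $t^*$.

Take $N\prec H_\chi$ of size $\lambda$ that contains the model and is closed under sequences of length less than $\lambda$. Let $t$ be the supremum of the instants in $N$ other than $t^*$. Then $t<t^*$ and $\operatorname{cf}t=\lambda$. By (F2), there is a set $D$ cofinal below $t$ whose limit points below $t$ satisfy $\Box_t\mathit{ok}$. We may assume that $D$ has order type $\lambda$.

We build an increasing sequence of ticks $x_\xi\in N$ for $\xi<\lambda$. By (F1) and elementarity, $x_0$ exists. Choose $x_{\xi+1}$ later than some element of $D$ that is later than both $x_\xi$ and the $\xi$-th element of $D$.

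At a limit $\xi<\lambda$, the earlier sequence belongs to $N$. So $N$ contains a moment $x_\xi$ above it, at the supremum of its instants. This instant is below $t$ and is a limit point of $D$. If $x_\xi$ were not a tick, it would satisfy $\lim\mathit{tick}\wedge\Box_t\mathit{ok}$, contrary to (F4).

Finally, take a moment at $t$ above all the $x_\xi$. It satisfies $u_k$, so it is not a tick. Hence it satisfies $\lim\mathit{tick}\wedge u_k$, contrary to (F4). ∎

**Definition 11 (The principle $\Psi$).** Let $\lambda$ be regular and uncountable, and $\kappa=\lambda^+$. The principle $\Psi(\lambda)$ says that there are a set $B\subseteq\kappa$ of ordinals of cofinality $\omega$ and a function $f:[\kappa]^{<\lambda}\to\kappa$ such that, for every $\delta<\kappa$ of cofinality $\lambda$:

1. some club of $\delta$ is disjoint from $B$;
2. every such club $D$ of order type $\lambda$ has an element $\gamma$ with $f(D\cap(\gamma+1))\ge\delta$.

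**Lemma 15.** If $\Psi(\omega_k)$ holds, then $\phi_k$ has a model of height $\omega_{k+1}+1$.

*Proof.* Put $\lambda=\omega_k$ and $\kappa=\lambda^+$. The moments at level $\alpha\le\kappa$ are the functions from $\alpha$ to $\{0,1,2\}\times\{\mathrm{idle},\mathrm{request},\mathrm{abort}\}$, ordered by extension.

The first component at $\beta$ gives the colour at level $\beta+1$. A limit level gets the eventual value of the first component if there is one. The other limit levels and the root get $m_0$. Make $\mathit{ok}$ true exactly at the levels outside $B$.

Along a timeline, define an increasing sequence of levels, starting with $d_0=0$. Given $d_\xi$, let $\beta\ge d_\xi$ be the first place carrying a request, and put
$$d_{\xi+1}=\max\big(\beta,\ f(\{d_j:j\le\xi\})\big)+1 .$$
If there is no such place, stop. At a limit $\xi<\lambda$, let $d_\xi$ be the supremum of the earlier levels, unless that supremum is in $B$, in which case stop. By clause 2 of $\Psi$, the sequence stops before stage $\lambda$.

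Make $\mathit{tick}$ true at the levels $d_\xi$. Make $\mathit{wait}$ true at $\alpha$ if, for some $d_\xi<\alpha$, there is no request in $[d_\xi,\alpha)$. Override this by making both atoms false at all levels above an abort. The values at level $\alpha$ depend only on the first $\alpha$ places, so this defines a valuation on moments.

Keeping the colour constant and aborting verify $\mathit{base}$. Idling and requesting verify (F3). If $\lim\mathit{tick}$ holds at level $\alpha$, then $\alpha$ is the supremum at which the sequence stopped, so $\alpha\in B$. No $d_\xi$ has cofinality at least $\lambda$. These two facts give (F4). At level $\kappa$, Lemma 13 gives (F1), and together with clause 1 of $\Psi$ it gives (F2). ∎

### B.3 Forcing the principle

In this subsection, $\mu$ is regular, $\mu^{<\mu}=\mu$, $2^\mu=\mu^+=\lambda$, and $\kappa=\lambda^+$. Put $S=\{\delta<\kappa:\operatorname{cf}\delta=\lambda\}$. Let $\mathbb C=2^{<\mu}$, and let $\mathbb P$ be the product of copies of $\mathbb C$ indexed by $S$, with supports of size less than $\mu$. It is ${<}\mu$-closed and $\lambda$-cc.

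We add $B$ together with a club avoiding it in each $\delta\in S$. The club for $\delta$ is made to depend on the Cohen set added at $\delta$.

**Definition 12 (The forcing $\mathbb M$).** A *term for* $\delta$ is a $\mathbb C$-name for a subset of $\delta$, consisting of at most $\mu$ pairs of an ordinal and a condition. It must mention a largest ordinal, its *top*, and be forced to be closed and to contain its top.

Let $\mathbb Q$ consist of the pairs $q=(g,\sigma)$ such that:

- $g$ is a partial function from $\kappa$ to $2$ of size at most $\mu$;
- $\sigma$ assigns a term $\sigma_\delta$ for $\delta$ to at most $\mu$ many $\delta\in S$;
- $g$ has value $0$ at every ordinal mentioned in these terms.

For $p\in\mathbb P$, write $q'\le_p q$ if $g'\supseteq g$, $\operatorname{dom}\sigma'\supseteq\operatorname{dom}\sigma$, and $p(\delta)$ forces that $\sigma'_\delta$ end-extends $\sigma_\delta$ for each $\delta\in\operatorname{dom}\sigma$. Order $\mathbb Q$ by $\le_\emptyset$.

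The forcing $\mathbb M$ consists of the pairs $(p,q)$, where $(p',q')\le(p,q)$ iff $p'\le p$ and $q'\le_{p'}q$.

Terms can be *mixed*. If $q'\le_p q$, there is $q''\le_\emptyset q$ with $q''\le_p q'\le_p q''$. For $\delta\in\operatorname{dom}\sigma$, let $\sigma''_\delta$ be $\sigma'_\delta$ below $p(\delta)$, and $\sigma_\delta\cup\{\operatorname{top}\sigma'_\delta\}$ elsewhere. It follows that the identity is a projection from the product order $\mathbb P\times\mathbb Q$ onto $\mathbb M$.

Call $q$ *flat* if, for each $\delta\in\operatorname{dom}\sigma$, every element of $(\operatorname{dom}g\cup\operatorname{dom}\sigma)\cap\delta$ is at most $\operatorname{top}\sigma_\delta$.

**Lemma 16.**

1. Every $q$ has a flat $\le_\emptyset$-extension.
2. A $\le_p$-decreasing sequence of flat conditions $(g_\xi,\sigma^\xi)$, of limit length less than $\lambda$, has a flat $\le_p$-lower bound $(g,\sigma)$ with $\operatorname{dom}\sigma=\bigcup_\xi\operatorname{dom}\sigma^\xi$. Its function $g$ adds to $\bigcup_\xi g_\xi$ only values at ordinals of the form $t_\delta=\sup_\xi\operatorname{top}\sigma^\xi_\delta$.

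Both parts remain true if one coordinate of $\sigma$ is kept fixed and exempted from flatness.

*Proof.* (1) For each $\delta\in\operatorname{dom}\sigma$, choose an ordinal below $\delta$ and above $(\operatorname{dom}g\cup\operatorname{dom}\sigma)\cap\delta$. Add it as the new top and give it $g$-value $0$. For $\delta'<\delta$, the new tops lie on opposite sides of $\delta'$. So the result is flat.

(2) We have $t_\delta<\delta$. If the supremum $t_\delta$ is attained, keep a term with this top. Otherwise flatness shows that no $g_\xi$ is defined at $t_\delta$. Put $g(t_\delta)=0$, and let $\sigma_\delta$ name $\bigcup_\xi\sigma^\xi_\delta\cup\{t_\delta\}$ below $p(\delta)$, and $\{t_\delta\}$ elsewhere. For $\delta'<\delta$ in the domain, $t_{\delta'}<\delta'\le t_\delta$. So the result is flat.

Neither construction needs to change an exempted coordinate. ∎

**Lemma 17.** $\mathbb M$ has size $\kappa$, has a dense ${<}\mu$-closed subset, and preserves cofinalities. Every $\mu$-sequence of ordinals in the extension belongs to $V[G]$, where $G$ is the induced $\mathbb P$-generic filter.

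*Proof.* The size is $\kappa^\mu=\kappa$. By Lemma 16, the flat conditions form a dense ${<}\mu$-closed subset of $\mathbb M$ and a dense ${<}\lambda$-closed subset of $\mathbb Q$. Easton's lemma [Jec03, Chapter 15] says that a ${<}\lambda$-closed forcing adds no $\mu$-sequences of ordinals over a $\lambda$-cc extension. With the projection, this gives the last claim and the preservation of $\lambda$.

Since $\lambda^\mu=\lambda$, any $\kappa$ conditions include $\kappa$ whose supports $\operatorname{dom}p\cup\operatorname{dom}g\cup\operatorname{dom}\sigma$ form a $\Delta$-system. There are at most $\lambda$ possible restrictions to the root. Two conditions with the same restriction have their union as a common extension. So $\mathbb M$ is $\kappa$-cc. ∎

We also use the standard fact behind Easton's lemma.

> (E) Let $\mathbb P'$ be $\lambda$-cc and let $\mathbb Q'$ have a dense ${<}\lambda$-closed subset. Given at most $\mu$ dense open subsets of $\mathbb P'\times\mathbb Q'$, there are densely many $q\in\mathbb Q'$ at which all their sections are dense in $\mathbb P'$.

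To prove it, extend $q$ repeatedly while building a maximal antichain in each section. This takes fewer than $\lambda$ steps.

**Lemma 18.** $\mathbb M$ forces $\Psi(\lambda)$.

*Proof.* Let $B$ consist of the ordinals of cofinality $\omega$ at which the generic function $g$ has value $1$. For $\delta\in S$, the generic terms for $\delta$ give a club of $\delta$ disjoint from $B$. This is clause 1.

Let $f(x)$ be the least $\beta<\kappa$ with $x\in V[G{\restriction}\beta]$. It exists by Lemma 17 and the chain condition of $\mathbb P$. For clause 2, it suffices to refute the following assumption: for some $\delta\in S$, a condition $(p_0,q_0)$ forces that $\dot D$ is a club of $\delta$, disjoint from $B$, with all proper initial segments in $V[G{\restriction}\delta]$. We may assume that $q_0$ has a term for $\delta$.

Call two conditions *twins* if they differ at most in $p(\delta)$ and $\sigma_\delta$. They *disagree* if, for some $\gamma$, one forces $\gamma\in\dot D$ and the other forces $\gamma\notin\dot D$.

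*Claim. Below every $(p_1,q_1)\le(p_0,q_0)$ there are twins that disagree.*

Suppose not. Let $\mathbb P'$ and $\mathbb Q'$ consist of the extensions of $p_1$ in $\mathbb P$ and of $q_1$ in $\mathbb Q$ that leave coordinate $\delta$ unchanged.

Suppose $r\le(p_1,q_1)$ forces $\gamma\in\dot D$. Reset the two $\delta$-coordinates of $r$ to those of $(p_1,q_1)$. The result still forces $\gamma\in\dot D$. Otherwise it has an extension $r'$ forcing the opposite. Giving $r'$ the $\delta$-coordinates of $r$ would then produce a twin of $r'$ below $r$, and these twins would disagree.

By mixing, for each $\beta<\delta$, the pairs forcing some particular $\gamma>\beta$ into $\dot D$ are therefore dense and open in $\mathbb P'\times\mathbb Q'$. By (E) and the chain condition, densely many $q\in\mathbb Q'$ admit $\beta'<\delta$ such that $(p_1,q)$ forces $\dot D\cap(\beta,\beta')\ne\emptyset$.

Build a decreasing sequence $q^n=(g_n,\sigma^n)$ in $\mathbb Q'$, flat except at $\delta$, and increasing ordinals $\beta_n<\delta$, such that:

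- $(p_1,q^{n+1})$ forces $\dot D\cap(\beta_n,\beta_{n+1})\ne\emptyset$;
- $\beta_n$ is above every element of $(\operatorname{dom}g_n\cup\operatorname{dom}\sigma^n)\cap\delta$.

Let $\gamma=\sup_n\beta_n<\delta$, and take the lower bound from Lemma 16. Its function $g$ is undefined at $\gamma$, because $t_{\delta'}<\delta'<\gamma$ for $\delta'<\delta$, and $t_{\delta'}\ge\delta$ for $\delta'>\delta$. Put $g(\gamma)=1$. Together with $p_1$, this forces $\gamma\in\dot D\cap B$, a contradiction. The claim is proved.

Now let $\mathbb P'=\{p\le p_0:p(\delta)=p_0(\delta)\}$. Write $p^s$ for $p$ with its $\delta$-coordinate replaced by $s$. For $s\in\mathbb C$ extending $p_0(\delta)$, let $\mathcal D_s$ consist of the pairs $(p,q)\in\mathbb P'\times\mathbb Q$ for which there are $\gamma<\delta$ and $s_0,s_1\supseteq s$ with
$$(p^{s_0},q)\Vdash\gamma\in\dot D\qquad\text{and}\qquad(p^{s_1},q)\Vdash\gamma\notin\dot D .$$

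This set is open, and it is dense below $(p_0,q_0)$ in the product order. To see this, take disagreeing twins below $(p^s,q)$, and extend their Cohen coordinates to incompatible $s_0,s_1$. Form one term for $\delta$ that equals the respective twin's term below $s_0$ and below $s_1$, and equals the term of $q$ elsewhere. Add a common new top with $g$-value $0$, and mix the other coordinates.

There are only $\mu$ many $s$. By (E), choose $q^*\le_\emptyset q_0$ and, for each $s$, a maximal antichain $A_s\subseteq\mathbb P'$ with $A_s\times\{q^*\}\subseteq\mathcal D_s$. Fix witnesses $\gamma,s_0,s_1$ for each member of each $A_s$. At most $\mu$ ordinals $\gamma$ are chosen, so they lie below some $\gamma^*<\delta$.

Some $(p,q)\le(p_0,q^*)$ forces $\dot D\cap\gamma^*=\dot x$, where $\dot x$ is a $\mathbb P{\restriction}\delta$-name. Put $s=p(\delta)$. Extend $p$ outside coordinate $\delta$ so that it lies below a member of $A_s$, with witnesses $\gamma,s_0,s_1$, and so that $p{\restriction}\delta$ decides whether $\gamma\in\dot x$. Then $(p^{s_0},q)$ and $(p^{s_1},q)$ agree about $\gamma\in\dot x$ and disagree about $\gamma\in\dot D$. This is a contradiction. ∎

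### B.4 Coding a set of numbers

**Proof of Theorem 2.** Part 1 is Lemma 14. Part 2 follows from Lemmas 15, 17 and 18, with $\mu=\omega_{k-1}$.

For part 3, put $\mu_n=\omega_{3n+1}$, $\lambda_n=\omega_{3n+2}$ and $\kappa_n=\omega_{3n+3}$. Use a full support iteration of length $\omega$. At stage $n$, force with the flat conditions of $\mathbb M$ for $\mu_n$ if $n\in X$, and do nothing otherwise.

Inductively, the first $n$ stages preserve cofinalities and have a dense subset of size at most $\omega_{3n}$. So $\mu_n^{<\mu_n}=\mu_n$ and $2^{\mu_n}=\lambda_n$ still hold at stage $n$, and Section B.3 applies. The stages after $n$ are together ${<}\mu_{n+1}$-closed. Since $\mu_{n+1}=\kappa_n^+$, they add no $\kappa_n$-sequences of ordinals. Thus every $\aleph_j$ with $j<\omega$ is preserved. The whole iteration is countably closed and adds no reals.

In the final model, $\Psi(\lambda_n)$ holds for $n\in X$, so $\phi_{3n+2}$ has an ordinal model by Lemma 15. For $n\notin X$ we have $2^{\mu_n}=\lambda_n$, so $\phi_{3n+2}$ has no Dedekind complete model by Lemma 14. ∎
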